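# Worst-case size of d.c. and LP-based branch-and-bound trees for standard quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subproblems branch-and-bound needs to maximize a quadratic form over the standard simplex in $\mathbb R^n$. The matrix entries lie in $[-1,1]$, the absolute tolerance $\varepsilon\le 1/6$ is fixed, and branching on arbitrary hyperplanes is allowed. With bounds from quadratic d.c. decompositions, the worst case is $\exp(\Omega(\sqrt n))$ even if the decomposition is re-optimized in every subproblem, and the spectral decomposition attains $\exp(O(\sqrt n\log n))$. Non-quadratic decompositions do far better. We construct one whose components are, up to logarithms, Lipschitz functions of the gradient of the objective, and show that it needs only $\exp(O(\log^4 n))$ subproblems. In the worst case, no choice of d.c. decompositions needs fewer than $\exp(\Omega(\log^2 n))$. Finally, we give a procedure with linear programming bounds and $n^{O(1/\varepsilon)}$ subproblems. The order of this exponent is optimal, even with doubly nonnegative bounds.

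**Key words:** D.C. decomposition, Branch-and-bound, Relative entropy, Approximation scheme, Semidefinite relaxation

## 1. Introduction

A Standard Quadratic Problem (StQP) asks for

$$f^*=\max\{f(x)=x^\top Ax : x\in\Delta\},\qquad \Delta=\{x\in\mathbb R^n: x\ge 0,\ e^\top x=1\}. \tag{1}$$

Here $A$ is symmetric, $n\ge2$, and $e$ is the sum of the unit vectors $e_1,\dots,e_n$. Throughout we assume that $|a_{ij}|\le1$, which is a matter of scaling, and work with an absolute tolerance $\varepsilon\in(0,1]$.

Bomze (2002) treats (1) by branch-and-bound, with bounds obtained by writing $f$ as a difference of convex (d.c.) quadratic forms. He shows that in general no such decomposition has least curvature. He argues for the spectral decomposition, proposes semidefinite programs (SDPs) for selecting others, and leaves the comparison open. Behind this lie two questions. How much does the choice of decomposition affect the size of the tree? And can branch-and-bound avoid exponential growth in $n$ at all?

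We answer both in the worst case. The table gives the order of the *logarithm* of the number of leaves, for fixed $\varepsilon\le1/6$ and large $n$.

| Bounds used | Needed for some $A$ | Sufficient for every $A$ | Theorems |
|---|---|---|---|
| one quadratic decomposition | $\sqrt n\log n$ | $\sqrt n\log n$ | 2, 3 |
| a quadratic decomposition for each node | $\sqrt n$ | $\sqrt n\log n$ | 2, 3 |
| arbitrary d.c. decompositions | $\log^2n$ | $\log^4n$ | 5, 6 |
| the LP or SDP bound of Section 2 | $\varepsilon^{-1}\log n$ | $\varepsilon^{-1}\log n$ | 7, 8 |

The upper estimates come from explicit procedures which split polytopes by hyperplanes, so their subproblems are in general not simplices. The lower estimates hold for every covering of $\Delta$ by closed convex sets.

Thus, in the worst case, a search among quadratic decompositions can improve on the spectral one by at most a logarithmic factor in the exponent. A single non-quadratic decomposition, depending neither on the node nor on $\varepsilon$, makes the tree quasi-polynomial. Polynomial size is impossible with d.c. bounds, but is reached with linear programming (LP) bounds.

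Section 2 fixes the framework and reviews earlier work. Section 3 deals with quadratic decompositions. Section 4 presents the new decomposition and the limits of the d.c. approach, and Section 5 the polynomial procedure.

Logarithms are natural, and $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute from now on. We write $E_m$ for the $m\times m$ all-ones matrix, $\operatorname{osc}_Xg=\sup_Xg-\inf_Xg$, and $\Delta(r)=\{y\in\Delta: ry\in\mathbb Z^n\}$. This grid has $\binom{n+r-1}{r}\le n^r$ points.

## 2. Traditional approaches to bound StQPs

### 2.1. BOUNDS AND CERTIFICATES

A *cell* is a nonempty compact convex set $X\subseteq\Delta$. We consider three upper bounds for $\max_Xf$.

Call $g:X\to\mathbb R$ a *decomposition* on $X$ if both $g$ and $h=g-f$ are convex on $X$. It is *quadratic* if $g$ is a polynomial of degree at most two. The *d.c. bound* is

$$\alpha(X;g)=\sup_Xg-\inf_Xh .$$

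For quadratic forms $g$ and simplices $X$, this is the bound of Bomze (2002). If $\ell\ge g$ is affine, then $\alpha(X;g-\ell)\le\sup_X(\ell-h)$, so our lower estimates also cover the concave overestimators $\ell-h$. Clearly

$$\max_Xf\le\alpha(X;g)\le\max_Xf+\operatorname{osc}_Xg. \tag{2}$$

The *LP bound* is

$$\alpha_{\rm LP}(X)=\max\{\langle A,Z\rangle: Z=Z^\top,\ e^\top Ze=1,\ \text{all columns of $Z$ lie in }\mathbb R_+X\}.$$

For a polytope $X=\{x\in\Delta: b_k^\top x\ge0\text{ for all }k\}$, the last condition reads $Z\ge0$ and $Zb_k\ge0$. This is the part of the reformulation-linearization technique (RLT; Sherali and Tuncbilek, 1995) in which constraints are multiplied by the variables only.

A matrix is *doubly nonnegative* if it is positive semidefinite (psd) and has no negative entry. The *SDP bound* is

$$\alpha_{\rm SDP}(X)=\sup\sum_{u,v\in F}Y_{uv}\,u^\top Av .$$

The supremum is over finite sets $F\subseteq X$ and doubly nonnegative matrices $Y$, indexed by $F$, whose entries sum to one. If $X$ is a polytope with vertex matrix $V$, this is the doubly nonnegative bound for the StQP with matrix $V^\top AV$, however many vertices there are. The matrix $Z=\sum Y_{uv}uv^\top$ is psd and satisfies all products of two linear inequalities valid on $X$. Hence $\alpha_{\rm SDP}$ is at least as tight as the full RLT bound with a semidefiniteness constraint. In particular, $\alpha_{\rm SDP}\le\alpha_{\rm LP}$.

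An *$\varepsilon$-certificate* is a finite covering of $\Delta$ by cells whose bounds are at most $f^*+\varepsilon$. If a procedure discards regions only by comparing their bound with an incumbent value plus $\varepsilon$, then its leaves form an $\varepsilon$-certificate. Lower estimates for certificates therefore apply to all branching rules, node selections and local solvers. Discarding regions by other arguments, such as optimality conditions, lies outside this model.

A *hyperplane tree* arises from $\Delta$ by repeatedly splitting a cell into its intersections with two opposite closed half-spaces. Empty parts are dropped.

### 2.2. EARLIER RESULTS

Bomze and Locatelli (2004) study undominated quadratic decompositions. Anstreicher and Burer (2005) find the best quadratic d.c. bound by an SDP, and prove that the doubly nonnegative bound dominates it. Further comparisons are in Bomze et al. (2008). These results concern a single subproblem. Ahmadi and Hall (2018) optimize over polynomial decompositions, and Pirani (2026) relates the choice of decomposition to the complexity of cutting-plane models.

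Closest to Section 4 is the work of Kalton et al. (2008). They prove that a quadratic form on a Banach space is a difference of nonnegative quadratic forms exactly if its operator factors through a Hilbert space. It is a difference of continuous convex functions exactly if its operator has the weaker property of unconditional martingale differences. The insight that non-quadratic components can help, and the use of martingales to test decompositions, are theirs. They do not consider subdivisions.

Bomze and de Klerk (2002) show that evaluating $f$ on $\Delta(r)$ is a polynomial-time approximation scheme for (1). So the issue here is not approximability, but whether branch-and-bound can match it. The guarantees known to us rest on refining simplices (Bundfuss and Dür, 2008; Ahmadi et al., 2026) or on enumerating complementarity patterns (Burer and Vandenbussche, 2008), and give no subexponential estimate in $n$. In discrete optimization, Encz et al. (2025) obtain approximation schemes from branch-and-bound for knapsack and scheduling problems, and Dey et al. (2023) prove lower estimates for trees with general disjunctions.

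## 3. Quadratic d.c. decompositions

### 3.1. THE SPECTRAL DECOMPOSITION

LEMMA 1. *Let $\ell_1,\dots,\ell_M$ be affine with $\operatorname{osc}_\Delta\ell_k\le R$, let $G=\max_k\ell_k$, and let $\tau>0$. There is a hyperplane tree with at most $1+MR/\tau$ leaves such that $\operatorname{osc}_XG\le\tau$ on every leaf $X$.*

*Proof.* Start with $X=\Delta$. Choose $k$ with $\max_X\ell_k=\max_XG=:\mu$. If $\ell_k\ge\mu-\tau$ on $X$, stop. Otherwise split $X$ along $\ell_k=\mu-\tau$, make the upper part a leaf, and continue with the lower part. On each leaf we have $\mu-\tau\le G\le\mu$ for the current $\mu$. A split with index $k$ lowers $\max_X\ell_k$ by $\tau$, so each index is used in at most $R/\tau$ splits. □

Let $A_+$ arise from $A$ by replacing the negative eigenvalues with zero. The spectral decomposition is $g(x)=x^\top A_+x$.

THEOREM 2. *For every $A$, there is a hyperplane tree with $\exp(O(\varepsilon^{-1}\sqrt n\log n))$ leaves which form an $\varepsilon$-certificate for the spectral decomposition.*

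*Proof.* Put $B=A_+$. Since $B^2\preceq A^2$, we have $|b_{ij}|\le\|Be_i\|_2\le\|Ae_i\|_2\le\sqrt n$. Let $r=\lceil2\sqrt n/\varepsilon\rceil$, and for $y\in\Delta(r)$ put

$$\ell_y(x)=2x^\top By-y^\top By=g(x)-(x-y)^\top B(x-y).$$

We use Maurey's sampling argument (Pisier, 1981). If $y$ is the mean of $r$ independent random vertices of $\Delta$, each with distribution $x$, then

$$\mathbb E\,(x-y)^\top B(x-y)=\tfrac1r\Big(\sum_ix_ib_{ii}-x^\top Bx\Big)\le\varepsilon/2 .$$

Hence $G=\max_y\ell_y$ satisfies $g-\varepsilon/2\le G\le g$. Lemma 1 with $R=4\sqrt n$ and $\tau=\varepsilon/2$ gives at most $1+4rn^r$ leaves, each with $\operatorname{osc}_Xg\le\varepsilon$. Now apply (2). □

### 3.2. OTHER QUADRATIC DECOMPOSITIONS GAIN LITTLE

We need two published results.

**(T)** If $\xi\in\{0,1\}^m$ has independent coordinates and $K\subseteq[0,1]^m$ is convex, then $\mathbb P(\xi\in K)\cdot\mathbb E\exp(\operatorname{dist}(\xi,K)^2/4)\le1$, where the distance is Euclidean (Talagrand, 1995, Theorem 4.1.1).

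**(S)** If $P$ is an orthoprojector of rank $m/2$ in $\mathbb R^m$, there is a set $S$ of $\lfloor m/8\rfloor$ coordinates such that $\|Pu\|_2^2\ge\|u\|_2^2/8$ for all $u$ supported in $S$. This is the restricted invertibility theorem of Spielman and Srivastava (2012) with parameter $1/2$.

THEOREM 3. *For every sufficiently large $n$ there is a matrix $A$ such that, for all $\varepsilon\le1$, every $\varepsilon$-certificate with quadratic decompositions has*

*(a) at least $\exp(c\sqrt n)$ cells, even if each cell has its own decomposition;*

*(b) at least $\exp(c\sqrt n\log n)$ cells, if all decompositions have the same quadratic part.*

*Proof.* Let $m$ be a power of two with $n/2\le m\le n-1$, and let $W$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric with entries $\pm1$, and has the eigenvalue $\sqrt m$ with multiplicity $m/2$. Let $A$ be $W$ bordered by zeros. For $u\in\mathbb R^m$ put $\hat u=(u,0,\dots,0,-\sum_iu_i)\in e^\perp$, so that $f(\hat u)=u^\top Wu$.

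Consider a certificate with $N$ cells. The cells of dimension $n-1$ are closed and cover a dense subset of $\Delta$, so we may drop all others. Let $X$ be a remaining cell, $g$ its decomposition, and $q$ the quadratic part of $g$. Then $q\ge0$ and $q\ge f$ on $e^\perp$. The symmetric matrix $B$ defined by $u^\top Bu=q(\hat u)$ thus satisfies $B\succeq0$ and $B\succeq W$. By monotonicity of eigenvalues, $B\succeq\sqrt m\,P$ for some orthoprojector $P$ of rank $m/2$.

If $x,x'\in X$ have midpoint $z$, then

$$2\ge\alpha(X;g)\ge\tfrac12\big(g(x)+g(x')\big)-h(z)=\tfrac14q(x-x')+f(z).$$

Since $f(z)\ge-1$, we conclude that

$$\sqrt m\,\|Pu\|_2^2\le12\qquad\text{whenever }\hat u\in X-X. \tag{3}$$

(a) Put $s=\sqrt m/768$ and $x(u)=e_n+\hat u/(2s)$. Let $\xi\in\{0,1\}^m$ have independent coordinates with mean $s/m$. By Markov's inequality, $x(\xi)\in\Delta$ with probability at least $1/2$. So for some cell $X$, the convex set $K=\{u\in[0,1]^m:x(u)\in X\}$ has $\mathbb P(\xi\in K)\ge1/(2N)$.

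Fix $u^0\in K$. By (3), $\|P(u-u^0)\|_2^2\le48s^2/\sqrt m=s/16$ for all $u\in K$. Therefore

$$\frac s4\le\frac m2\cdot\frac sm\Big(1-\frac sm\Big)\le\mathbb E\|P(\xi-u^0)\|_2^2\le2\,\mathbb E\operatorname{dist}(\xi,K)^2+\frac s8 .$$

Now (T) and Jensen's inequality give $\log(2N)\ge s/64$.

(b) Here one projector $P$ serves all cells. Take $S$ from (S), put $s=\lfloor\sqrt m/192\rfloor$, and consider the points $\frac1s\sum_{i\in I}e_i$ for the $s$-element sets $I\subseteq S$. There are at least $(m/(8s))^s\ge(24\sqrt m)^s$ of them.

If $I$ and $I'$ give points of the same cell, then (3) and (S) yield $|I\triangle I'|\le96s^2/\sqrt m\le s/2$, that is, $|I'\setminus I|\le s/4$. So a cell contains at most $2^sm^{s/4}$ of these points, and $N\ge m^{s/4}$. □

## 4. A new d.c. decomposition, and a quasi-polynomial procedure

### 4.1. BASIC IDEAS AND RESULTS

Let $D(x\|p)=\sum_ix_i\log(x_i/p_i)$ denote relative entropy, and put $H(x)=D(x\|e/n)$. Then $H$ is convex and $0\le H\le\log n$ on $\Delta$.

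It is well known that $2H\pm f$ are convex. This is an instance of relative smoothness (Bauschke et al., 2017). For branching, however, $H$ has a defect: it reacts to changes of $x$ which hardly affect $Ax$. The objective does not, because

$$f(x)-f(y)=(x+y)^\top A(x-y). \tag{4}$$

We want components which share this property of $f$. In the manner of real interpolation, we approximate $Ax$ at all scales, and charge the entropy of each approximation in proportion to its scale.

Put $\delta_j=2^{1-j}$. A *chain for* $x\in\Delta$ is a sequence $Y=(y^j)_{j\ge0}$ in $\Delta$ with

$$y^0=e/n,\qquad\|A(x-y^j)\|_\infty\le\delta_j\quad\text{for all }j\ge0 .$$

For example, $(e/n,x,x,\dots)$ is a chain. For $j\ge1$ write

$$z^j=y^j+y^{j-1},\qquad w^j=A(y^j-y^{j-1}),\qquad q_j(Y)=\frac1{6\delta_j}\sum_{i=1}^nz^j_i\,(w_i^j)^2 .$$

Then $\|w^j\|_\infty\le3\delta_j$ and $0\le q_j(Y)\le3\delta_j$. Define

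$$\Gamma(Y)=\sum_{j\ge1}\big[18\,\delta_jH(y^j)+q_j(Y)\big],\qquad g_A(x)=\inf\{\Gamma(Y):Y\text{ is a chain for }x\}. \tag{5}$$

The $j$-th term of the series lies between $0$ and $(18\log n+3)\delta_j$.

THEOREM 4. *The functions $g_A$, $g_A-f$ and $g_A+f$ are convex on $\Delta$. If $x,x'\in\Delta$ satisfy $\|A(x-x')\|_\infty\le t$ with $0<t\le1$, then*

$$|g_A(x)-g_A(x')|\le126\,t\log(n/t). \tag{6}$$

*Proof.* Fix $\sigma\in\{-1,0,1\}$ and consider

$$u_j(p,w)=12\,\delta_j\,p\log(np)+\frac{pw^2}{6\delta_j}+\sigma pw,\qquad p\ge0,\ |w|\le3\delta_j .$$

For $p>0$, the Hessian has diagonal entries $12\delta_j/p$ and $p/(3\delta_j)$, whose product is $4$. Its off-diagonal entry $w/(3\delta_j)+\sigma$ has modulus at most $2$. So $u_j$ is convex, by continuity also up to $p=0$.

Let $Y$ be a chain for $x$. By (4), $f(y^j)\to f(x)$ and $f(x)-f(y^0)=\sum_{j\ge1}(z^j)^\top w^j$. Since $H(y^0)=0$ and $12(\delta_j+\delta_{j+1})=18\delta_j$, we obtain

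$$\Gamma(Y)+\sigma f(x)=\sigma f(e/n)+\sum_{j\ge1}\sum_{i=1}^n\big[u_j(y^j_i,w^j_i)+u_j(y_i^{j-1},w_i^j)\big].$$

The right-hand side is convex on the convex set of pairs $(x,Y)$ in which $Y$ is a chain for $x$. Taking the infimum over $Y$ shows that $g_A+\sigma f$ is convex.

To prove (6), we convert a chain $Y$ for $x$ into a chain $\tilde Y$ for $x'$. Let $J\ge0$ be the largest index with $\delta_J\ge2t$. Then $J\le\log_2(1/t)$ and $\sum_{j>J}\delta_j=\delta_J<4t$. With $s_j=2t/\delta_j$, put

$$\tilde y^0=y^0,\qquad\tilde y^j=(1-s_j)y^j+s_jy^{j+1}\quad(1\le j\le J),\qquad\tilde y^j=x'\quad(j>J).$$

This is a chain for $x'$, because for $1\le j\le J$ we have $s_j\le1$ and

$$\|A(x'-\tilde y^j)\|_\infty\le t+(1-s_j)\delta_j+s_j\delta_j/2=\delta_j .$$

We estimate $\Gamma(\tilde Y)-\Gamma(Y)$ in three parts. First, the terms with $j>J$ contribute at most $4t(18\log n+3)$.

Second, by convexity of $H$, the remaining entropy terms are bounded by a telescoping sum:

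$$18\sum_{j=1}^J\delta_j\big[H(\tilde y^j)-H(y^j)\big]\le36t\sum_{j=1}^J\big[H(y^{j+1})-H(y^j)\big]\le36t\log n .$$

Third, for $0\le j\le J$ we have $\|\tilde y^j-y^j\|_1\le4t/\delta_j$ and $\|A(\tilde y^j-y^j)\|_\infty\le s_j\cdot3\delta_{j+1}=3t$. Hence for $1\le j\le J$,

$$\|\tilde z^j-z^j\|_1\le6t/\delta_j,\qquad\|\tilde w^j-w^j\|_\infty\le6t .$$

Using $\tilde z\tilde w^2-zw^2=(\tilde z-z)\tilde w^2+z(\tilde w-w)(\tilde w+w)$ in each coordinate, and $\|z^j\|_1=2$, we get

$$q_j(\tilde Y)-q_j(Y)\le\frac1{6\delta_j}\Big[\frac{6t}{\delta_j}\cdot9\delta_j^2+2\cdot6t\cdot6\delta_j\Big]=21t .$$

Altogether, since $n\ge2$,

$$\Gamma(\tilde Y)-\Gamma(Y)\le108\,t\log n+12t+21\,t\log_2(1/t)\le126\,t\log(n/t).$$

Take the infimum over $Y$, and then exchange $x$ and $x'$. □

*Remark 1.* If the infimum in (5) is restricted to chains with $y^j=x$ for all $j>J$, it grows by at most $(18\log n+3)\delta_J$, and the convexity argument is unchanged. So $g_A(x)$ is given, up to an error $\eta\le1$, by an explicit linearly constrained convex program with $O(n\log(n/\eta))$ variables. The same holds for the minimum of $g_A-f$ over a polytope.

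### 4.2. BRANCHING ON THE GRADIENT

By (6), it suffices to find cells on which $Ax$ varies little. That $A\Delta$ has small nets in the maximum norm is familiar from game theory (Althöfer, 1994; Lipton et al., 2003). To obtain a tree, we use the multiplicative weights method (Arora et al., 2012), an exponential form of the replicator dynamics.

Put $t=2^{-12}\varepsilon/\log(n/\varepsilon)$. Each node consists of a polytope $X$ and a reference point $p\in\Delta$, and the root is $(\Delta,e/n)$. A node is processed as follows.

1. By solving $2n$ LPs, look for an index $i$ and a sign $\sigma$ with $\max_{x\in X}\sigma[A(x-p)]_i>t$. If there is none, $X$ is a leaf.
2. Otherwise split $X$ along $\sigma[A(x-p)]_i=t$. The lower part keeps $p$. The upper part receives the *updated* point $p'\in\Delta$, with $p'_k$ proportional to $p_k\exp(t\sigma a_{ik})$.

THEOREM 5. *For every $A$, this tree has at most*

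$$\exp\big(O(\varepsilon^{-2}\log^2n\,\log^2(n/\varepsilon))\big)$$

*leaves, and $\operatorname{osc}_Xg_A\le\varepsilon$ on every leaf $X$. In particular, the leaves form an $\varepsilon$-certificate for the single decomposition $g_A$.*

*Proof.* Let $\Lambda=\log(n/\varepsilon)\ge\log2$. Then $\log(n/t)=\Lambda+\log\Lambda+12\log2\le14\Lambda$. On a leaf we have $\|A(x-p)\|_\infty\le t$, so (6) gives

$$|g_A(x)-g_A(p)|\le126\cdot14\cdot2^{-12}\varepsilon\le\varepsilon/2\qquad\text{for all }x\in X. \tag{7}$$

In view of (2), it remains to count the leaves. Hoeffding's lemma states that $\log\mathbb E\exp(t\zeta)\le t\,\mathbb E\zeta+t^2/2$ if $|\zeta|\le1$. Hence every $x$ in the upper part of a split satisfies

$$D(x\|p)-D(x\|p')=t\sigma[Ax]_i-\log\sum_kp_k\exp(t\sigma a_{ik})\ge t\sigma[A(x-p)]_i-\frac{t^2}2\ge\frac{t^2}2 .$$

Relative entropy is nonnegative, and is at most $\log n$ at the root. So a path from the root to a nonempty cell contains at most $\nu=\lfloor2t^{-2}\log n\rfloor$ updates.

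Starting from any node, the successive lower parts form a single path on which $p$ is constant. Each pair $(i,\sigma)$ is used at most once on this path. Thus the path contains at most one leaf and has at most $2n$ updated children. It follows that there are at most $\sum_{k=0}^\nu(2n)^k\le(2n)^{\nu+1}$ leaves. □

*Remark 2.* No convex function has to be maximized. Let $\bar x$ minimize $h=g_A-f$ over a leaf $X$. By (7), the number $g_A(p)+\varepsilon/2-h(\bar x)$ is at least $\alpha(X;g_A)$ and at most $f(\bar x)+\varepsilon$. The same is true with $X\cap K$ in place of $X$, for any closed convex set $K$ which meets $X$. So one tree serves for (1) under all convex side constraints.

### 4.3. D.C. BOUNDS CANNOT GIVE POLYNOMIAL TREES

THEOREM 6. *Let $n$ be sufficiently large and $n^{-1/2}\le\varepsilon\le1$. There is a matrix $A$ with entries in $\{-1,0\}$ for which every $\varepsilon$-certificate with d.c. bounds has at least $\exp(c\,\varepsilon^{-1}\log^2n)$ cells. The decompositions may be arbitrary and may differ from cell to cell.*

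*Proof.* Let $T$ be even and $k4^T\le n$. Label $k4^T$ of the coordinates by pairs $(b,\omega)$, where $b\in\{1,\dots,k\}$ and $\omega$ is a word of length $T$ over four letters. Let the entry of $A$ at $(b,\omega),(b',\omega')$ be $-1$ if $b=b'$ and the longest common prefix of $\omega$ and $\omega'$ has odd length. All other entries are zero. As the diagonal vanishes, $f^*=0$.

To a tuple of words $\Omega=(\omega_1,\dots,\omega_k)$ assign the point $x(\Omega)=\frac1k\sum_be_{(b,\omega_b)}$. In a certificate with $N$ cells, some cell $X$ contains at least a fraction $1/N$ of these points. Let $g$ be its decomposition, and let $\Omega$ be uniformly distributed on the tuples with $x(\Omega)\in X$. The Shannon entropy of $\Omega$ satisfies

$$\operatorname{ent}(\Omega)\ge kT\log4-\log N. \tag{8}$$

Let $\mathcal F_l$ consist of the first $l$ letters of all $k$ words. Put

$$x^l=\mathbb E[x(\Omega)\mid\mathcal F_l]\in X,\qquad\phi_l=\mathbb Ef(x^l).$$

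Jensen's inequality, applied to $g$ and to $h$, gives

$$\mathbb Eg(x^{l+1})-\mathbb Eg(x^l)\ge\max\{0,\ \phi_{l+1}-\phi_l\}.$$

Use the first alternative for even $l$ and the second for odd $l$. Since $x^0$ is constant and $\phi_T=0$,

$$\alpha(X;g)\ge\mathbb Eg(x^T)-g(x^0)+\phi_0\ge\sum_{l=0}^{T-1}(-1)^l\phi_l. \tag{9}$$

Fix $l<T$, and let $\Omega'$ be a conditionally independent copy of $\Omega$ given $\mathcal F_l$. Then $-k^2\phi_l$ is the expected number of blocks $b$ in which the longest common prefix of $\omega_b$ and $\omega'_b$ has odd length. Let $\pi_{b,l}$ be the probability that these two words agree in position $l+1$. If they disagree there, the prefix has length exactly $l$. Hence

$$k^2\phi_l\ge-\sum_b\pi_{b,l}\quad(l\text{ even}),\qquad-k^2\phi_l\ge k-\sum_b\pi_{b,l}\quad(l\text{ odd}). \tag{10}$$

Let $p$ be a distribution on four letters and $u$ the uniform one. The coordinates of $p-u$ sum to zero, so Pinsker's inequality $\frac12\|p-u\|_1^2\le D(p\|u)$ gives

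$$\sum_ap_a^2=\tfrac14+\|p-u\|_2^2\le\tfrac14+\tfrac12\|p-u\|_1^2\le\tfrac14+\log4-\operatorname{ent}(p).$$

Apply this to the conditional law of the letter $\omega_{b,l+1}$ to get

$$\pi_{b,l}\le\tfrac14+\log4-\operatorname{ent}(\omega_{b,l+1}\mid\mathcal F_l).$$

By subadditivity and the chain rule, these conditional entropies sum to at least $\operatorname{ent}(\Omega)$. So (8) yields $\sum_{b,l}\pi_{b,l}\le kT/4+\log N$. Together with (9) and (10),

$$k^2\alpha(X;g)\ge kT/4-\log N. \tag{11}$$

Now let $T$ be the largest even integer with $4^T\le n^{1/4}$, and put $k=\lfloor T/(8\varepsilon)\rfloor$. For large $n$ we have $T\ge8$ and $1\le k\le T\sqrt n\le n^{3/4}$, so indeed $k4^T\le n$. Since $\alpha(X;g)\le\varepsilon$, inequality (11) gives $\log N\ge kT/8\ge T^2/(128\varepsilon)$. □

*Remark 3.* Take $n=4^T$, $k=N=1$ and $X=\Delta$ in (11). By (2), every decomposition on $\Delta$ then oscillates by at least $T/4$. Multiply $A$ by $t\le1$. Then $\|A(x-x')\|_\infty\le t$ throughout $\Delta$, while every decomposition oscillates by at least $ct\log n$. So for $t\ge1/n$, the estimate (6) is best possible up to its constant.

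## 5. Polynomial trees via linear programming bounds

### 5.1. A BRANCH-AND-BOUND APPROXIMATION SCHEME

Suppose that $y$ is a Karush/Kuhn/Tucker point for maximizing $f(x+y)$ over $y\in\Delta$, with $x$ fixed. Then $[A(x+y)]_i\le y^\top A(x+y)$ for all $i$. These conditions are *linear* in $x$, and by (4) their sum with weights $x_i$ is $f(x)\le f(y)$. The LP bound can reproduce this deduction. We show that an approximate version needs only grid points $y$.

Put $r=\lceil3/\varepsilon\rceil$ and $\tau=2/r^2$. The *neighbours* of $y\in\Delta(r)$ are the points $y+(e_i-e_j)/r$ with $y_j>0$. For a polytope $X$, define the *level* $\mu_X(y)$ by

$$\ell_y(x)=2x^\top Ay+y^\top Ay,\qquad\mu_X(y)=\big\lceil\tau^{-1}\max_X\ell_y\big\rceil .$$

Like the cutting-plane method of Konno (1976), the procedure alternates local search and cuts. Start with $X=\Delta$ and $\bar f=-\infty$.

1. From any grid point, move to neighbours of higher level until reaching a point $y$ which has none. Replace $\bar f$ with $\max\{\bar f,f(y)\}$.
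2. If $\alpha_{\rm LP}(X)\le\bar f+3/r$, stop.
3. Split $X$ along $\ell_y=(\mu_X(y)-1)\tau$. Make the upper part $X^+$ a leaf, replace $X$ with the lower part, and return to step 1.

THEOREM 7. *For every $A$, the procedure stops with at most $1+2r^2\binom{n+r-1}{r}$ leaves. Each leaf has LP bound at most $\bar f+\varepsilon$, where $\bar f\le f^*$ is the final incumbent value. For rational $A$ and fixed $\varepsilon$, the running time is polynomial in the input size.*

*Proof.* Let $y$ be the result of step 1, and let $X^+$ be defined as in step 3. For $x\in X^+$ and a neighbour $y'=y+d/r$ with $d=e_i-e_j$, we have $\ell_{y'}(x)\le\mu_X(y)\tau\le\ell_y(x)+\tau$. This means

$$\frac2r\,d^\top A(x+y)+\frac1{r^2}\,d^\top Ad\le\frac2{r^2}.$$

As $d^\top Ad\ge-4$, it follows that $d^\top A(x+y)\le3/r$. Averaging over $j$ with weights $y_j$ gives

$$[A(x+y)]_i\le y^\top A(x+y)+3/r\qquad\text{for all $i$ and all }x\in X^+. \tag{12}$$

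Let $Z$ be feasible for $\alpha_{\rm LP}(X^+)$. Its $i$-th column is $p_ix^i$, where $x^i\in X^+$ and $p=Z^\top e\in\Delta$. By symmetry of $Z$, we have $\sum_ip_ix^i=Ze=p$. Thus (12) yields

$$\langle A,Z\rangle=\sum_ip_i[Ax^i]_i\le y^\top Ap+f(y)-p^\top Ay+3/r=f(y)+3/r .$$

So $\alpha_{\rm LP}(X^+)\le\bar f+3/r$. In particular, step 3 is reached only if $X^+\ne X$, and then the lower part is nonempty.

Levels never increase, and a split lowers the level of the point $y$ it uses. Since $\operatorname{osc}_\Delta\ell_y\le4=2r^2\tau$, each grid point is used in at most $2r^2$ splits. This proves the count.

Finally, $|\ell_y|\le3$, so step 1 makes at most $3r^2$ moves, and each neighbourhood is examined with at most $nr$ LPs. Every cut is determined by $A$, a grid point and an integer of size $O(r^2)$. For fixed $r$, all LPs therefore have polynomial encoding length. □

*Remark 4.* Let $Q=-A$ be copositive. On a cell satisfying (12),

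$$x^\top Qx+\tfrac3r=y^\top Qy+\sum_ix_i\Big(\tfrac3r+y^\top A(x+y)-[A(x+y)]_i\Big),$$

and every term on the right is nonnegative. This gives disjunctive proofs of approximate copositivity in the spirit of Ahmadi et al. (2026), of degree two and with only $n^{O(1/\varepsilon)}$ polyhedral regions. The regions depend on $Q$.

### 5.2. SDP BOUNDS DO NOT IMPROVE THE ORDER OF THE EXPONENT

For $\varepsilon n\ge2$, the number of leaves in Theorem 7 is $(\varepsilon n)^{O(1/\varepsilon)}$. The matching lower estimate uses Kronecker powers of a feasible matrix, a device of Lovász (1979), and the affine version of the Erdős–Rényi polarity graph.

THEOREM 8. *Let $C/n\le\varepsilon\le1/6$, with $C$ sufficiently large. There is a matrix $A$ with entries in $\{-1,0\}$ for which every $\varepsilon$-certificate with the bound $\alpha_{\rm SDP}$, and hence every one with $\alpha_{\rm LP}$, has at least $(\varepsilon n)^{c/\varepsilon}$ cells.*

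*Proof.* Put $k=\lfloor1/(6\varepsilon)\rfloor\ge1/(12\varepsilon)$. By Bertrand's postulate, there is a prime $p$ with $\sqrt{\varepsilon n}\le p\le\sqrt{n/k}$. Let $m=p^2$.

Define a symmetric $0/1$ matrix $W$, indexed by $\mathbb F_p^2$, by $W_{uv}=1$ if and only if $u_2+v_2=u_1v_1$. Each row has $p$ ones. Distinct rows $u,u'$ have exactly one common one if $u_1\ne u_1'$, and none otherwise. Thus $W^2=pI_m+E_m-I_p\otimes E_p$. The all-ones vector is an eigenvector of $W$ with eigenvalue $p$, and $W^2\preceq pI_m$ on its orthogonal complement. Therefore

$$M=\frac{W+\sqrt p\,I_m}{m(p+\sqrt p)}$$

is doubly nonnegative. Its entries sum to one, and $\operatorname{tr}M\le p^{-1/2}$.

Let $W_0$ be $W$ with its diagonal set to zero. The graph with adjacency matrix $W_0$ has no clique of size four, because two vertices have at most one common neighbour. By Motzkin and Straus (1965), the adjacency form of a graph with clique number $\kappa$ has maximum $1-1/\kappa$ over the simplex. Hence

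$$v^\top(W_0-E_m)v\le-\tfrac13\Big(\sum_iv_i\Big)^2\qquad\text{for all }v\ge0 .$$

Let $A$ be block diagonal with $k$ blocks $W_0-E_m$. The masses of the blocks sum to one, so $f^*\le-1/(3k)$. If $km<n$, duplicate the last row and column as often as needed, which does not change $f^*$.

For $U\in(\mathbb F_p^2)^k$ put $x(U)=\frac1k\sum_be_{(b,U_b)}$. Draw a pair $(U,V)$ with probabilities given by the entries of the doubly nonnegative matrix $M^{\otimes k}$. In each block, $U_b$ and $V_b$ are equal or adjacent. Thus

$$x(U)^\top Ax(V)=-S/k^2,\qquad\text{where }S=|\{b:U_b=V_b\}|.$$

The variable $S$ is binomial with parameters $k$ and $\operatorname{tr}M$, so $\mathbb E\,p^{S/2}\le2^k$.

Given a certificate with $N$ cells, assign each $U$ to one cell containing $x(U)$. The indicator vectors of the resulting classes sum to the all-ones vector, which has length one in the seminorm defined by $M^{\otimes k}$. By the triangle inequality, some class $F$, belonging to a cell $X$, satisfies

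$$\mathbb P(U,V\in F)=1_F^\top M^{\otimes k}1_F\ge N^{-2}.$$

After normalization, the principal submatrix of $M^{\otimes k}$ on $F$ is feasible in the definition of $\alpha_{\rm SDP}(X)$. With $\bar S=\mathbb E[S\mid U,V\in F]$, this gives

$$-\bar S/k^2\le\alpha_{\rm SDP}(X)\le f^*+\varepsilon\le-1/(6k),$$

so $\bar S\ge k/6$. By Jensen's inequality,

$$p^{k/12}\le p^{\bar S/2}\le\mathbb E[p^{S/2}\mid U,V\in F]\le N^22^k .$$

If $C\ge2^{48}$, then $p^{1/24}\ge2$, and $N\ge p^{k/48}\ge(\varepsilon n)^{1/(1152\varepsilon)}$. □

## 6. Conclusion

For StQPs with bounded entries, a fixed small tolerance and hyperplane branching, the worst-case tree size falls into three separate regimes. It is exponential in $\sqrt n$, up to a logarithm in the exponent, for quadratic d.c. decompositions. It is quasi-polynomial but not polynomial for general d.c. decompositions, and it is $n^{\Theta(1/\varepsilon)}$ for the LP and SDP bounds. Among quadratic decompositions fixed at the root, the spectral one has the optimal worst-case exponent up to a constant factor. The large gain comes from giving up quadratic components.

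Two gaps remain: a factor $\log n$ in the exponent for node-dependent quadratic decompositions, and the power of $\log n$, between two and four, for general ones. The constants were not optimized, and the results make no claim about running times on practical instances.
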